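# Adaptive Mixture of Probabilistic Transducers in O(log log n) Time per Symbol

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a randomized online algorithm for learning suffix tree transducers. On every fixed sequence of $n$ input-output pairs, its expected regret against every subtree is within a factor $1+\epsilon$ of Singer's bound for the Bayesian mixture, with an exponential tail. The running time drops from $Dn$ to $O(n\log D)$ for a tree of depth $D$, and from $n^2$ to $O(n\log\log n)$ for an infinite tree. When the output probabilities are estimated as well, Singer's bound holds without the extra factor. When they are given, we prove that his exact bound requires quadratic time.

## 1 Introduction

Predicting an output sequence from the recent history of an input sequence is a basic task in language processing, speech recognition and data compression. Mixing over all context trees avoids fixing the length of that history in advance. This was done in [18] for compression, in [6] for decision trees, and by Singer [15] for suffix tree transducers. The main theorem of [15] bounds the regret against each subtree by the negative logarithm of its prior weight. Its running time is $Dn$ for a tree of depth $D$, and $n^2$ for an infinite tree.

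The cost comes from traversing a whole path of the tree at every step, as is also done in [10, 17]. The faster published methods that we know of give up part of the guarantee. The codes in [2, 11] take linear time but read the sequence twice. The code in [13] uses batch updates and $O(n\log\log n)$ operations, but its optimality concerns the asymptotic mean code length under a fixed tree source.

In this paper we obtain amortized time $O(\log\min\{D,\log n\})$ per symbol, with a guarantee for every individual sequence and every subtree. To our knowledge, no earlier online algorithm with such a guarantee uses $o(\log n)$ time per symbol. We cut the tree into components so that each path meets only $O(\log\log n)$ of them. A component updates its weights in batches. Between updates it corrects its prediction using a *single* randomly chosen past observation, which takes constant time.

Several ingredients are borrowed. The tree grows as in Rissanen's algorithm Context [12] and is navigated like a position heap [4]. We use heavy paths [16], sleeping predictors [5] and restarts with a small weight [7]. Correcting a snapshot by sampling resembles variance reduction in optimization [8]. The analysis uses midpoints of predictors, as in [1], and sums of squared widths, as in [14].

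## 2 Suffix Tree Transducers and Their Mixture

Let $\Sigma_{in}$ and $\Sigma_{out}$ be alphabets of sizes $k\ge2$ and $m\ge2$. A suffix tree transducer $T$ is a tree of input strings, of depth $1\le D\le\infty$. Its root is the empty string $e$, and an internal node $s$ has the children $\sigma s$ for all $\sigma\in\Sigma_{in}$. Each node carries a distribution $\gamma_s$ over $\Sigma_{out}$.

A subtree $T'$ is rooted at $e$ and contains either all or none of the children of each of its nodes. It predicts $y_t$ by $\gamma_s$, where $s$ is the longest suffix of $x_1\dots x_t$ in $T'$. Its logarithmic loss over $n$ steps is $Loss_n(T')$. All logarithms are natural. We write $|T'|$ for its number of leaves and $\|T'\|$ for its number of nodes.

Fix $\alpha\in(0,1)$. A finite subtree with $n_1$ internal nodes, and $n_2$ leaves that are not leaves of $T$, has prior weight $P_0(T')=(1-\alpha)^{n_1}\alpha^{n_2}$. Theorem 1 of [15] states that the mixture satisfies

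$$Loss_n^{mix}\le Loss_n(T')-\log P_0(T')\qquad\text{for every }T'. \tag{1}$$

As in [15], operations on real numbers, including $\log$ and $\exp$, have unit cost. So do moving to a child in $T$, reading $\gamma_s$, and drawing a random index. We treat $k,m,\alpha$ as constants. The sequence is arbitrary but does not depend on the algorithm's random choices, and $n$ is not known in advance.

We use an accuracy parameter $\eta\in(0,1/2]$ and a parameter $\delta\in\{\eta,1\}$. For a distribution $\theta$ and an output string $w$, let $\theta(w)=\prod_i\theta(w_i)$. Let $KT(w)$ be the average of $\theta(w)$ under the Dirichlet$(\frac12,\dots,\frac12)$ prior [9]. For $|w|=\nu\ge1$ and every $\theta$, it is known that $\log(\theta(w)/KT(w))\le\frac{m-1}2\log\nu+\log m$ (see [3]). Since $m\le2^{m-1}$,

$$KT(w)\ge(4\nu+1)^{-(m-1)/2}\,\theta(w)\qquad(\nu\ge0). \tag{2}$$

The *local model* of node $s$ is the Bayesian mixture

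$$\rho_s(w)=(1-\delta)\gamma_s(w)+\delta\,KT(w). \tag{3}$$

Each node also has a weight $q(s)$. Its initial value $\alpha_s$ is $1$ at a leaf of $T$ and $\alpha$ elsewhere.

Step $t$ *visits* the path from $e$ to a node $v_t$ specified below. Every node $s$ on this path announces a distribution $p_s$, and the algorithm predicts with $p_e$. Let $s'$ be the next node on the path. For $s=v_t$, interpret $p_{s'}$ as $g_t=(1-\eta)\gamma_{v_t}+\eta/m$. The mixture recursion and its update are

$$\bar p_s=q(s)\rho_s(\cdot\mid\text{past})+(1-q(s))\,p_{s'},\qquad q(s)\leftarrow\frac{q(s)\rho_s(y_t\mid\text{past})}{\bar p_s(y_t)}. \tag{4}$$

Here "past" means the outputs of the earlier visits to $s$ since its local model was started. We will have $p_s=\bar p_s$ except at a few nodes. Most of these distributions are needed only in the analysis and are never computed.

## 3 A Hierarchy of Sparse Mixtures

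We first describe how the tree grows. Let $K=\lceil\eta^{-1}\log(m/\eta)\rceil$, and maintain a set of strings $S$, initially $\{e\}$. On receiving $x_t$, let $\ell_t$ be the length of the longest suffix of $x_1\dots x_t$ in $S$. Insert all its suffixes of length at most $\ell_t^+=\min\{\ell_t+K,t\}$. The nodes of the algorithm are those of $S\cap T$, and $v_t$ is the longest suffix of the input in $S\cap T$.

If $v_t$ is not a leaf of $T$, then it was created at step $t$. In that case it is either the whole input or the deepest of $K$ nodes created at that step. The *count* of a node is its number of visits. A node of count $\nu$ has at most $K\nu+1$ nodes in its subtree.

**Lemma 3.1** *The nodes $v_1,\dots,v_n$ can be found online in time $O(Kn)$.*

*Proof.* Call the result of deleting the last symbol of a string its *prefix*. We claim that the prefix of a string inserted at step $t$ belongs to $S$ before that step. This is clear for $t=1$. Suppose it holds before step $t$. If $\ell_t\ge1$, the suffix of length $\ell_t$ was inserted by step $t-1$, so its prefix was present before step $t-1$. Hence $\ell_t\le\ell_{t-1}+1$. This gives $\ell_t^+-1\le\ell_{t-1}^+$ and proves the claim.

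Keep a link from $s$ to $s\sigma$ whenever both are in $S$. To find $\ell_t$, climb from the deepest string of step $t-1$ until a link labeled $x_t$ is found or the root is passed. The climb meets the prefixes of all new strings, so their links can be set. It costs $O(\ell_{t-1}-\ell_t+K+2)$, which sums to $O(Kn)$. Finally, each new string stores a pointer to its longest suffix in $T$, computed from that of its parent. ∎

Next we group the nodes by their counts. Let

$$N_j=\lceil N_{j-1}^{1.01}\rceil,\qquad G_j=N_j^{0.005},\qquad M_j=\lceil N_j^{0.02}\rceil .$$

Throughout, the integer $N_0$ is a sufficiently large polynomial in $1/\eta$. In particular $N_0\ge\max\{K,1/\eta\}$ and $N_j\ge2N_{j-1}$. The finitely many sums of the form $\sum_jO(N_j^{-c}\log N_j)$ used below are then at most $\eta$.

Every node has a *rank* and is either *awake* or *asleep*. A new node has rank $0$ and is awake. A *component* is a maximal connected set of nodes of equal rank.

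At the end of a step, suppose the root of a component of rank $j-1$ has reached count $N_{j-1}$. The nodes of that component with count above $N_{j-1}/2$ form a path starting at its root. We *promote* them to rank $j$ and call them a *$j$-path*. On this path, numbered from the top, we *select* the last position and the positions

$$i_1=1,\qquad i_{l+1}=i_l+1+\lfloor i_l/G_j\rfloor .$$

The nodes of the path are treated as follows.

- An unselected node is put to sleep by setting $q(s)=0$.
- A selected node that was asleep wakes up. It gets $q(s)=1/N_j$ and restarts its local model.
- A selected node that was awake keeps its state.

For fixed $j$, the $j$-paths are disjoint, and they keep their names and positions after later promotions. An unselected position $i$ is followed by a selected position within distance $i/G_j$. Leaves of $T$ never sleep. Ranks and sleeping times depend only on the input sequence.

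The *marked* nodes of a component are its root and its awake nodes.

**Lemma 3.2**

*(a) Ranks do not increase away from the root. A node of rank $j$ has count at most $N_j$, and above $N_{j-1}/2$ if $j\ge1$.*

*(b) The number of $j$-paths created in $n$ steps is at most $2n/N_{j-1}$.*

*(c) A component of rank $j\ge1$ has at most $M_j$ marked nodes.*

*Proof.* Part (a) is preserved by each step and its promotions.

Consider the top node $s$ of a $j$-path. When its parent reached rank $j$, the count of $s$ was at most $N_{j-1}/2$, where a node not yet created has count zero. So on at least $N_{j-1}/2$ visits, $s$ was the highest visited node of rank below $j$. This also holds for $s=e$. These sets of visits are disjoint for different $j$-paths, which proves (b).

Now take a component of rank $j$ with root $r$. Apart from the path through $r$, every $j$-path meeting the component starts below $r$. By the same argument there are at most $1+2N_j/N_{j-1}=O(N_j^{0.01})$ such paths. Each has length at most $KN_{j-1}+1$. Since $i_{l+1}\ge(1+1/G_j)i_l$, each has $O(G_j\log N_j)$ selected nodes. The total is $O(N_j^{0.015}\log N_j)$, which proves (c). ∎

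## 4 A Fast Online Learning Algorithm

Components of rank $0$ evaluate Equ. (4) directly. We now show how a component of rank $j\ge1$ can predict in constant amortized time. Let $r$ be its root, and write $N=N_j$ and $M=M_j$. Within the component, only $r$ will announce something other than $\bar p_s$.

A *phase* is a maximal period during which the component does not change. We consider only the steps that visit $r$, so a phase has at most $N$ steps. The *cell* $c_t$ of a step is the deepest marked node of the component that it visits. Let $b_t$ be the prediction announced immediately below the component, or $g_t$ if the path ends in the component.

A *hypothesis* $h$ assigns to each cell either a fixed distribution or the instruction to copy $b_t$. Its prediction at step $t$ is $h_t$. The current weights define a random hypothesis. Independently, each marked node $s$ *stops* with probability $q(s)$ and draws $\theta_s$ from the posterior of its local model. A cell uses the $\theta_s$ of its highest stopping ancestor in the component, itself included. If there is none, it copies.

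The mean of $h_t$ is $\bar p_r$. Likelihoods factorize over disjoint subtrees, so conditioning on $y_t$ gives a law of the same form, updated by Equ. (4). Thus $\bar p_r$ is the Bayesian mixture of the hypotheses (compare Lemma 3.1 of [15]). Let $H(h)$ be the probability that $h$ gives to the outputs of the phase so far. Let $W$ be the corresponding product of the $\bar p_r(y_t)$. Then $W$ is the mean of $H(h)$ under the law at the start of the phase.

**Batch updates.** We divide the phase into blocks. During a block each cell accumulates its output counts and the product of its values $b_t(y_t)$. Let $w_s$ be the outputs of the block that pass through a marked node $s$. At the end of the block we compute, from the bottom up,

$$Z_s=q(s)\rho_s(w_s\mid\text{past})+(1-q(s))\prod_{t:\,c_t=s}b_t(y_t)\prod_{s''}Z_{s''},$$

where $s''$ ranges over the nearest marked descendants of $s$ in the component. We then set $q(s)\leftarrow q(s)\rho_s(w_s\mid\text{past})/Z_s$, update the local models, and multiply $W$ by $Z_r$. This is exactly the result of applying Equ. (4) at each step. It takes time $O(M)$, using a table of the values $\Gamma(i/2)$ that grows by two entries per step.

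Let $\phi_c=(\theta,0)$ if cell $c$ uses $\theta$, and $\phi_c=(0,1)$ if it copies. Then $h_t(y)$ is a linear function of $\phi_{c_t}\in\mathbb R^{m+1}$. At the start of each block we tabulate the first and second moments of these vectors, for all pairs of cells. For one pair, we condition on the highest stopping common ancestor. If there is none, the two vectors are independent. One pair therefore costs $O(M)$, and the table costs $O(M^3)$.

**The sampled correction.** Number the steps of a block $1,2,\dots$, and let $\langle\cdot\rangle$ denote the posterior average over $h$ at its start. Define

$$\mu_t(y)=\langle h_t(y)\rangle,\qquad z_t(y)=\frac{h_t(y)}{\mu_t(y)}-1,\qquad z_t=z_t(y_t).$$

At step $t$, draw a fresh index $u$ uniformly from $\{1,\dots,t-1\}$ and set

$$\lambda_t(y)=\mu_t(y)\bigl(1+Y_t(y)\bigr),\qquad Y_t(y)=(t-1)\langle z_t(y)z_u\rangle, \tag{5}$$

with $Y_1=0$. This takes constant time, given the table and the stored steps of the block. The entries of $\lambda_t$ sum to one because $\sum_y\mu_t(y)z_t(y)=0$.

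**The fallback predictor.** Each cell runs the add-one estimator $a_t$ on its own outputs in the phase. It also runs the Bayesian mixture $f_t$, with equal prior weights, of the three predictors $a_t$, $b_t$ and $(a_t+b_t)/2$. Let $F$ be the product of the $f_t(y_t)$ over the phase so far. All of these are updated in constant time per step. Set

$$B=M^3,\qquad R=3mB\log N,\qquad \zeta=N^{-3/8}.$$

A block is *live* if $W>e^{-R}F$ at its start. In a block that is not live, $r$ announces $f_t$. In a live block it announces the Bayesian mixture of the two predictors $\lambda_t$ and $f_t$. Their weights at the start of the block are proportional to $W$ and $F/N$.

**Ending a block.** Let $d(u,v)=|u-v|/(u+v)$, with $d(0,0)=0$. This is a metric on $[0,\infty)$, since $d(u,v)=\tanh(\frac12|\log(u/v)|)$. It satisfies

$$\frac{u+v}2\ge\sqrt{uv}\;e^{d(u,v)^2/2}. \tag{6}$$

Let $\nu_t$ be the number of occurrences of $y_t$ in cell $c_t$ in earlier blocks of the phase. Let $V_c$ be the sum of $d(a_u(y_u),b_u(y_u))^2$ over the steps of those blocks in cell $c$. After seeing $y_t$, compute

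$$\omega_t=4\sqrt{\frac R{\nu_t+1}}+\mathbf 1[V_{c_t}\le9R]\;d\bigl(a_t(y_t),b_t(y_t)\bigr).$$

A block ends after $B$ steps, after a step with $\omega_t>\zeta$, or at the end of the phase. In particular, weights are up to date whenever a promotion needs them.

In summary, a step finds $v_t$ and passes predictions up to $e$, one component at a time. It then records $y_t$ in those components, closes blocks, and performs promotions.

For the analysis, call $h$ *good* for a block if $H(h)\ge e^{-2R}F$ at the start of the block, and *bad* otherwise.

**Lemma 4.1** *In a live block, the bad hypotheses have posterior mass at most $e^{-R}$. Any two good hypotheses satisfy $d(h_t(y_t),h'_t(y_t))\le\omega_t$ at every step of the block. Over the whole phase, $\sum_t\omega_t^2=O(MR^2)$.*

*Proof.* The bad mass is at most $e^{-2R}F/W\le e^{-R}$.

Factor $H=\prod_cH_c$ and $F=\prod_cF_c$ over the cells, at the start of the block. In cell $c$, let $A_c$ and $A'_c$ be the likelihoods of the predictors $a$ and $b$. Let $L_c$ be the maximal likelihood of a fixed distribution. The add-one estimator gives equal probability to each of at most $(N+1)^{m-1}$ count vectors, and is uniform within each. So $L_c\le(N+1)^{m-1}A_c$.

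Since $A_c,A'_c\le3F_c$, we have $L_c\le N^mF_c$, and $H_c\le N^mF_c$ for every hypothesis. A good hypothesis therefore satisfies, in every cell,

$$H_c\ge e^{-2R}N^{-mM}F_c\ge e^{-3R}F_c\ge e^{-4R}L_c .$$

Let $c=c_t$. Suppose two fixed distributions $\theta,\theta'$ have likelihood at least $e^{-4R}L_c$ in this cell. Their midpoint has likelihood at most $L_c$, so Equ. (6) gives $\nu_t\,d(\theta(y_t),\theta'(y_t))^2\le8R$. Since $d\le1$,

$$d(\theta(y_t),\theta'(y_t))\le3\sqrt{R/(\nu_t+1)}.$$

This settles the case in which neither hypothesis copies. The case in which both copy is trivial.

Suppose that one uses $\theta$ and the other copies. The add-one distribution at the start of the block, held fixed, has likelihood at least $e^{-m}L_c$, so it may serve as $\theta'$. During the block its value at $y_t$ changes by a factor of at most $1+B/(\nu_t+1)$, hence by at most $\sqrt{R/(\nu_t+1)}$ in the metric $d$. Therefore

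$$d(\theta(y_t),a_t(y_t))\le4\sqrt{R/(\nu_t+1)}.$$

Goodness of the two hypotheses also gives $A'_c\ge e^{-3R}F_c$ and $A_c\ge N^{-m}L_c\ge e^{-4R}F_c$. Applying Equ. (6) to the predictor $(a+b)/2$ yields

$$3F_c\ge\sqrt{A_cA'_c}\,e^{V_c/2}\ge e^{(V_c-7R)/2}F_c .$$

Thus $V_c\le9R$, and the triangle inequality gives the bound $\omega_t$.

For the last assertion, the $i$th occurrence of a given symbol in a given cell has $\nu_t+1\ge\max\{1,i-B+1\}$. Hence $\sum_t1/(\nu_t+1)\le mM(B+1+\log N)=O(MR)$. The squares of the second term of $\omega_t$ sum to at most $9R+B$ in each cell. ∎

**Lemma 4.2** *Suppose all entries of $b_t$ and of the local predictions in the component are at least $2N^{-m}$. Then $p_r$ is a distribution with entries at least $N^{-m}$. A phase of $\nu$ steps takes time $O(\nu+N^{0.96})$. For every fixed initial part of the phase,*

$$\mathbb E\prod_t\frac{\bar p_r(y_t)}{p_r(y_t)}\le\exp(N^{-0.05}),$$

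*where the expectation is over the indices drawn by $r$, with all other random choices fixed.*

*Proof.* The indices drawn by $r$ do not affect $b_t$, $\bar p_r$, $W$, $F$ or the block boundaries. By Lemma 4.1 there are at most $\nu/B+1+O(MR^2/\zeta^2)$ blocks. Each costs $O(M^3)$, so the time is $O(\nu+N^{0.95}\log^2N)$.

Consider a live block, and put $\xi=5B\zeta=O(N^{-0.315})$. We have $\mu_t\ge2N^{-m}$, $-1\le z_t(y)\le N^m$, $\langle z_t(y)\rangle=0$ and $\langle|z_t(y)|\rangle\le2$. For good $h$, averaging the bound of Lemma 4.1 over $h'$ gives

$$|z_t|\le\omega_t(2+z_t)+e^{-R}N^m .$$

Every step has $\omega_t\ge N^{-1/2}$, and every earlier step $u$ of the block has $\omega_u\le\zeta$. It follows that

$$\langle|z_t|\rangle\le3\omega_t,\qquad |z_u|\le5\zeta\quad\text{for good }h\text{ and }u<t. \tag{7}$$

In the estimates below, each integrand is at most $3N^{m(B+1)}$ in absolute value. Since $e^{-R}=N^{-3mB}$, the bad hypotheses contribute at most $N^{-2}\le\xi^2\omega_t$ to each average. From Equ. (7), for every choice of the index,

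$$|Y_t(y)|\le3\xi\le\tfrac12\quad\text{for all }y,\qquad |Y_t(y_t)|\le4\xi\omega_t. \tag{8}$$

So $\lambda_t\ge N^{-m}$. Also $f_t\ge\min\{a_t,b_t\}\ge N^{-m}$, which proves the first assertion.

Write $Y=Y_t(y_t)$, $\psi=\sum_{u<t}z_u$ and $\Psi=\prod_{u<t}(1+z_u)$. Then $\mathbb EY=\langle z_t\psi\rangle$. For good $h$ we have $|\Psi-1-\psi|\le e^\xi-1-\xi\le\xi^2$. Hence $\langle\Psi\rangle=1+O(\xi^2)$ and $\langle z_t\Psi\rangle=\mathbb EY+O(\xi^2\omega_t)$. Bayes' rule gives

$$\frac{\bar p_r(y_t)}{\mu_t(y_t)}=1+\frac{\langle z_t\Psi\rangle}{\langle\Psi\rangle}=1+\mathbb EY+O(\xi^2\omega_t).$$

By Equ. (8), $1/(1+Y)\le1-Y+2Y^2\le1-Y+24\xi^2\omega_t$. On multiplying and taking expectations, the first-order terms cancel:

$$\mathbb E\,\frac{\bar p_r(y_t)}{\lambda_t(y_t)}\le1+O(\xi^2\omega_t). \tag{9}$$

Let $\Phi=W+F/N$. Use unprimed values for the start of a block and primed values for its end, truncating the last block if necessary. Let $P$ be the probability that $r$ announces for the outputs of the block.

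In a live block, $P=(W\Lambda+F'/N)/\Phi$, where $\Lambda=\prod_t\lambda_t(y_t)$. Convexity of $1/x$ gives

$$\frac{\Phi'}{\Phi P}\le\frac{W'}{\Phi'}\cdot\frac{W'}{W\Lambda}+1-\frac{W'}{\Phi'} .$$

By Equ. (9) and the independence of the indices, the expectation of the right side is at most $\exp(O(\xi^2\sum_t\omega_t))$, with the sum over the block.

In a block that is not live, $P=F'/F$ and $W'\le W\le e^{-R}N^{mB}F'$. So $\Phi'/(\Phi P)\le1+NW'/F'\le1+N^{-2}$.

Different blocks use independent indices. Initially $\Phi=1+1/N$, and always $W\le\Phi$. Multiplying over the blocks and using the Cauchy–Schwarz inequality, the logarithm of the required expectation is at most

$$\frac2N+O\bigl(\xi^2\sqrt{N\cdot MR^2}\bigr)=O(N^{-0.06}\log N)\le N^{-0.05}.\qquad∎$$

The assumption of Lemma 4.2 always holds. By Equ. (2), a local model with at most $N$ observations gives its Dirichlet part posterior weight at least $\delta(4N+1)^{-(m-1)/2}$. That part gives each symbol probability at least $1/(2N+m)$. The product is at least $2N^{-m}$ for $N\ge N_0$. Also $g_t\ge\eta/m\ge2N_0^{-m}$. The bound on $b_t$ now follows by induction on the rank, since $N_{j-1}^{-m}\ge2N_j^{-m}$.

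We measure the algorithm by

$$Loss_n^{fast}=\log\mathbb E\prod_{t=1}^n\frac1{p_e(y_t)} .$$

By Jensen's inequality, this is at least the expected loss. By Markov's inequality, the actual loss exceeds $Loss_n^{fast}+\log(1/\beta)$ with probability at most $\beta$.

Let $Loss_n(T',\theta)$ be the loss of $T'$ when each leaf $s$ uses a distribution $\theta_s$ in place of $\gamma_s$. Let $n_s$ be the number of $t\le n$ for which $s$ is a suffix of $x_1\dots x_t$.

**Lemma 4.3** *Let $T'$ be a finite subtree. Suppose each leaf satisfies $\rho_s(w)\ge e^{-\kappa_s}\theta_s(w)$ for all $w$ with $|w|\le n_s$. Then*

$$Loss_n^{fast}\le Loss_n(T',\theta)-\log P_0(T')+\sum_s\kappa_s+O(\eta\|T'\|),$$

*where the implied constant depends only on $k,m,\alpha$.*

*Proof.* Let $P_s(\tau)$, $\bar P_s(\tau)$ and $I_s(\tau)$ be the products of $p_s(y_t)$, $\bar p_s(y_t)$ and $p_{s'}(y_t)$ over the visits to $s$ up to step $\tau$. Thus $I_s(\tau)$ is the product of the values $P(\tau)$ of the children of $s$, times $g_t(y_t)$ for each step $t\le\tau$ ending at $s$. Put $X_s=\bar P_s/P_s$.

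*Sampling errors.* A node is the root of a component of rank $j$ in at most $M_j$ phases, because each such phase after the first adds a marked node. By Lemma 4.2, the expectation of $X_s(\tau)$ over the indices drawn by $s$ is at most $\exp(\sum_jM_jN_j^{-0.05})\le e^\eta$. Moreover, $X_s$ depends only on indices drawn at $s$ and its descendants. Integrating from the root downward gives, for every fixed finite subtree $U$ and fixed times $\tau_s$,

$$\mathbb E\prod_{s\in U}X_s(\tau_s)\le e^{\eta\|U\|}. \tag{10}$$

*One node.* By Equ. (4), a visit multiplies $q(s)\bar P_s$ by the local probability of $y_t$, and multiplies $(1-q(s))\bar P_s$ by $p_{s'}(y_t)$. Falling asleep does not decrease the second quantity. Waking at rank $j$ multiplies the second by $1-1/N_j$ and sets the first to $\bar P_s/N_j$. Let $w_s(\tau',\tau)$ be the outputs of the visits to $s$ in steps $(\tau',\tau]$. Since $\prod_j(1-1/N_j)\ge e^{-\eta}$, we obtain three bounds.

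(i) If $s$ is not a leaf of $T$, then $\bar P_s(\tau)\ge(1-\alpha)e^{-\eta}I_s(\tau)$.

(ii) If $s$ is never asleep up to step $\tau$, then $\bar P_s(\tau)\ge\alpha_s\,\rho_s(w_s(0,\tau))$.

(iii) If $\tau'\le\tau$ is the last step up to $\tau$ during which $s$ is asleep, and its rank is then $j$, then

$$\bar P_s(\tau)\ge(1-\alpha)e^{-\eta}N_{j+1}^{-1}\,I_s(\tau')\,\rho_s(w_s(\tau',\tau)).$$

*Replacing sleeping leaves.* Start with $U=T'$, and give each node the horizon $\tau_s=n$. Process the ranks $j\ge1$ in decreasing order.

At stage $j$, *expand* every current leaf $s$ that was asleep at rank $j$ during some step up to $\tau_s$. Let $\tau'$ be the last such step, and let $s^*$ be the next selected node below $s$ on its $j$-path. Add to $U$ all children of the path nodes from $s$ down to the parent of $s^*$. Every new node receives the horizon $\tau'$ and inherits the distribution $\theta_s$.

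Up to step $\tau'$, the new nodes have rank at most $j$ and count at most $N_j$. No new leaf sleeps at rank $j$. Indeed, $s^*$ is selected, and any other new leaf can only be the top of its own $j$-path. So after stage $j$, no leaf has slept at rank $j$ or higher up to its horizon. Consequently (iii) applies to every expanded node with the chosen $\tau'$, and (ii) applies to every final leaf.

The leaves expanded at stage $j$ lie on distinct $j$-paths. A leaf at position $i$ adds at most $ki/G_j$ nodes, and the first $i$ nodes of its path already belong to $U$. So the stage adds at most $k\|U\|/G_j$ nodes. In the end

$$\|U\|\le\|T'\|\prod_j(1+k/G_j)\le2\|T'\|,$$

and stage $j$ expands or adds $O(\|T'\|/G_j)$ nodes. Neither $U$ nor the horizons depend on the random indices.

*Summing the costs.* Starting at the root, apply (iii) at expanded nodes, (ii) at final leaves, and (i) at the other nodes of $U$. This bounds $P_e(n)\prod_{s\in U}X_s(\tau_s)$ from below by a product of weight factors, factors $\rho_s$, and factors $g_t(y_t)$. Each output $y_t$ appears in exactly one factor. If it appears in $\rho_s$, then $(T',\theta)$ predicts it by the distribution assigned to $s$. A factor $g_t$ occurs only when $v_t$ is internal in $U$, and at most one step ends at each such node.

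We compare the negative logarithm of this product with $Loss_n(T',\theta)$.

- The weight factors of the unexpanded nodes of $T'$ cost at most $-\log P_0(T')+\eta\|T'\|$.
- The factors $\rho_s$ at the leaves of $T'$ add at most $\sum_s\kappa_s$.
- A node expanded or added at stage $j$ adds $O(\log N_j)$ for that stage. This covers its weight factor and a possible factor $g_t\ge\eta/m$. For a new node it also covers the local model, by Equ. (2) with $\nu\le N_j$. The total is $O(\|T'\|\sum_j\log N_j/G_j)=O(\eta\|T'\|)$.
- It remains to count the steps that end at an internal node of $T'$. If $v_t$ is the whole input, then $T'$ uses $\gamma_{v_t}$, and the step adds at most $-\log(1-\eta)\le2\eta$. Otherwise the step created $K$ internal nodes of $T'$. There are at most $\|T'\|/K$ steps of this second kind, and each adds at most $\log(m/\eta)\le\eta K$.

Taking expectations with Equ. (10) completes the proof. ∎

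**Theorem 1** *For every $\epsilon\in(0,1)$ there is a randomized online algorithm with the following properties. For every suffix tree transducer $T$ of depth $D\le\infty$, every sequence of $n$ input-output pairs, and every finite subtree $T'$,*

$$Loss_n^{fast}\le Loss_n(T')-(1+\epsilon)\log P_0(T').$$

*Its running time is always $O\bigl(n\log(2+\min\{D,\log n\})\bigr)$, with a constant polynomial in $1/\epsilon$. In particular, it is $O(n\log\log n)$ when $T$ is infinite.*

*Proof.* Take $\delta=\eta$, and apply Lemma 4.3 with $\theta_s=\gamma_s$ and $\kappa_s=-\log(1-\eta)\le2\eta$. Since $n_1+n_2\ge1$, we have $\|T'\|=1+kn_1=O(-\log P_0(T'))$. Choosing $\eta$ to be a small constant multiple of $\epsilon$ gives the loss bound.

For the running time, each node of positive rank stores its nearest marked ancestor in its component, itself included. Each marked node stores its component, and each component stores its root and the root's count. Each node records how many steps ended there. A step then climbs through at most $KN_0+1$ nodes of rank $0$, and spends constant time in at most one component of each positive rank.

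A promotion to rank $j$ recomputes the counts and pointers in the old component of rank $j-1$. It uses the counts stored at the roots just below that component, and takes time $O(KN_{j-1})$. If the new path joins a component above it, the old nodes of that component keep their pointers. By Lemma 3.2(b), promotions cost $O(Kn)$ per rank.

Each promotion to rank $j$ starts one phase of rank $j$. Each promotion to rank $j+1$ starts at most $2N_j/N_{j-1}$ phases of rank $j$, since the remaining pieces have incomparable roots of count above $N_{j-1}/2$. So there are at most $6n/N_{j-1}$ phases of rank $j$. As $N_j^{0.96}=O(N_{j-1})$, Lemma 4.2 bounds their total cost by $O(n)$. Rank $j$ occurs only if $N_{j-1}\le n$, so there are $O(\log\log n)$ ranks.

For finite $D$ we cap the ranks. Let $J=O(\log(2+D))$ be the least $j\ge1$ with $M_j\ge k^{D+1}$. Select every node of every $J$-path, and make no promotions beyond $J$. There is then only one component of rank $J$, rooted at $e$. During steps $N_{j-1}<t\le N_j$, for $j\ge J$, run it with $N=N_j$ and $M=M_j$, starting a new phase whenever $j$ changes.

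This component has at most $\|T\|\le M_j$ nodes, and at most $M_j$ phases for each $j$. No node sleeps at rank $J$. Hence the proofs of Lemmas 4.1–4.3 apply unchanged. The overhead of its phases is $O(M_jN_j^{0.96})=O(N_{j-1})$ for each $j$, which sums to $O(n)$. Each lower rank costs $O(n)$ as before. ∎

## 5 Parameter Estimation

When the output distributions are unknown, we take $\delta=1$ and let every $\gamma_s$ be uniform. The competitor may use arbitrary distributions at its leaves. It predicts uniformly when the input is still too short to reach a leaf. The add-$\frac12$ bound in Section 4 of [15], read in natural logarithms, then holds with no additional term.

**Theorem 2** *There is a randomized online algorithm with running time $O\bigl(n\log(2+\min\{D,\log n\})\bigr)$ such that, for every sequence, every subtree with $|T'|\le n$, and every choice of leaf distributions $\theta$,*

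$$Loss_n^{fast}\le Loss_n(T',\theta)-\log P_0(T')+\frac{|T'|(m-1)}2\log\frac n{|T'|}+|T'|(m-1).$$

*Proof.* By Equ. (2), Lemma 4.3 applies with $\kappa_s=\frac{m-1}2\log(4n_s+1)$. The leaves satisfy $\sum_sn_s\le n$, so Jensen's inequality gives

$$\sum_s\kappa_s\le\frac{|T'|(m-1)}2\log\frac{5n}{|T'|}.$$

Now $\frac12\log5<0.81$ and $\|T'\|\le2|T'|$. A sufficiently small constant $\eta$ makes the last term of Lemma 4.3 at most $0.19|T'|$. ∎

Taking $x_t=y_{t-1}$, with $x_1$ fixed arbitrarily, gives a sequential coding distribution for tree sources of unbounded depth. The encoder and decoder must share the random indices.

## 6 Evaluation and Limitations

Theorem 1 relaxes Equ. (1) by a factor $1+\epsilon$. Some relaxation is necessary, even for randomized algorithms.

**Theorem 3** *Let $k=m=2$ and $\alpha=1/2$, and let $T$ be the complete infinite tree. Suppose the expected loss of an online algorithm is at most $Loss_n(T')-\log P_0(T')$ for all output distributions, sequences, lengths and finite subtrees. Then for every even $n$ there is an instance on which, with probability one, it reads at least $n^2/4$ of the $\gamma_s$ during the first $n$ steps.*

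*Proof.* Choose disjoint open intervals $\Delta_0,\Delta_1,\dots$ in $(0,1)$, and take any output distributions with $\gamma_s(1)\in\Delta_{|s|}$. Fix an infinite input that begins with $0^{n/2}1^{n/2}$ and contains every finite string infinitely often.

Each finite subtree defines a measure $P_{T'}$ on infinite output sequences. Two distinct subtrees use different output distributions in some context that occurs infinitely often. By the strong law of large numbers, their measures are mutually singular. The prior is a critical branching process, which dies out with probability one. So $Q=\sum_{T'}P_0(T')P_{T'}$, summed over finite subtrees, is a probability measure.

Let $P(w)$ be the random probability that the algorithm gives to an output string $w$, and let $\tilde P(w)=\exp\mathbb E\log P(w)$. Jensen's inequality gives $\sum_y\tilde P(wy)\le\tilde P(w)$. Together with the assumed bound, this yields for every $l$

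$$\tilde P(w)\ge\sum_{|w'|=l}\max_{T'}P_0(T')P_{T'}(ww').$$

Restrict the maximum to a finite family of subtrees and let $l\to\infty$. By mutual singularity, the right side tends to the sum of $P_0(T')P_{T'}(w)$ over that family. Hence $Q(w)\le\tilde P(w)\le\mathbb EP(w)$. Both ends sum to one over strings of length $n$, so equality holds throughout. Equality in Jensen's inequality forces $P(w)=Q(w)$ almost surely.

Now $Q(1^n)$ is strictly increasing in $\gamma_s(1)$ for every substring $s$ of $0^{n/2}1^{n/2}$, and there are more than $n^2/4$ of these. Suppose that on the output $1^n$ one such $\gamma_s$ is unread with positive probability. Changing $\gamma_s(1)$ within its interval changes $Q(1^n)$ but leaves $P(1^n)$ unchanged on that event. This contradicts the equality just proved, which holds for both choices. ∎

Our time bounds are amortized and count real-number operations. The constant $N_0$ required by the proofs is very large, and we report no experiments. We do not know whether a deterministic algorithm can match Theorem 1, or whether constant time per symbol is possible.

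## References

[1] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NIPS-20*, 2007.

[2] D. Baron and Y. Bresler. An O(N) semipredictive universal encoder via the BWT. *IEEE Trans. Inform. Theory*, 50(5), 2004.

[3] R. Begleiter and R. El-Yaniv. Superior guarantees for sequential prediction and lossless compression via alphabet decomposition. *J. Machine Learning Research*, 7:379–411, 2006.

[4] A. Ehrenfeucht, R.M. McConnell, N. Osheim, and S.-W. Woo. Position heaps: A simple and dynamic text indexing data structure. *J. Discrete Algorithms*, 9(1):100–121, 2011.

[5] Y. Freund, R.E. Schapire, Y. Singer, and M.K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[6] D.P. Helmbold and R.E. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 27:51–68, 1997.

[7] M. Herbster and M.K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

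[8] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS-26*, 2013.

[9] R.E. Krichevsky and V.K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory*, 27(2), 1981.

[10] H. Luo and R.E. Schapire. Achieving all with no parameters: Adaptive NormalHedge. arXiv:1502.05934, 2015.

[11] A. Martín, G. Seroussi, and M.J. Weinberger. Linear time universal coding and time reversal of tree sources via FSM closure. *IEEE Trans. Inform. Theory*, 50(7), 2004.

[12] J. Rissanen. A universal data compression system. *IEEE Trans. Inform. Theory*, 29(5), 1983.

[13] J. Rissanen. Fast universal coding with context models. *IEEE Trans. Inform. Theory*, 45(4), 1999.

[14] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS-26*, 2013.

[15] Y. Singer. Adaptive mixture of probabilistic transducers. In *NIPS-8*, 1995.

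[16] D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *J. Computer and System Sciences*, 26(3), 1983.

[17] F.M.J. Willems. The context-tree weighting method: Extensions. *IEEE Trans. Inform. Theory*, 44(2), 1998.

[18] F.M.J. Willems, Y.M. Shtarkov, and T.J. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Trans. Inform. Theory*, 41(3):653–664, 1995.
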